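\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\avg}{\frac{1}{K}\sum_{k=1}^{K}}

\title{A Simple Convergence Proof for Nonconvex Decentralized\\
Stochastic Bilevel Optimization under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang, Liang, and Gao gave a convergence rate for D-NSVRGDA, a decentralized algorithm for bilevel problems with a Polyak--\L{}ojasiewicz lower level and heavy-tailed gradient noise. Their analysis consists of twenty-six lemmas on top of the regularity theory of the hyper-objective. We obtain the same rate from two lemmas. The first shows that the algorithm performs inexact descent on one potential function. The second bounds the single error term in that descent. We also give short proofs of the supporting facts, so the only result we quote is the standard error bound for Polyak--\L{}ojasiewicz functions. Our proof needs neither the smoothness of the hyper-objective nor the warm start used in the original. The original proof uses mean-square smoothness of the stochastic gradients, although its assumption is printed with a first moment. We allow any moment between the tail index and two, and show by an example that a first moment is not enough.
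\end{abstract}

\section{Introduction}
In stochastic bilevel optimization, one minimizes a loss that is evaluated at a minimizer of a second loss. Hyperparameter optimization and meta-learning are typical examples. In the decentralized version, both losses are averages over workers who hold their own data and communicate only with their neighbors.

Most guarantees for this problem require a strongly convex lower level and noise of finite variance. Zhang, Zhang, Liang, and Gao~\cite{source} relaxed both requirements. Their algorithm, D-NSVRGDA, combines a penalty reformulation with variance reduction, gradient tracking, and normalization. Suppose the lower level satisfies the Polyak--\L{}ojasiewicz (PL) condition and the noise has a bounded $s$-th moment, $s\in(1,2]$. Their main result \cite[Theorem~4.1]{source} states that $K$ workers on a graph with spectral gap $1-\lambda$ reach an $O(\epsilon)$-stationary point in $O\big((1-\lambda)^{-2}K^{-1}\epsilon^{-5s/(2(s-1))}\big)$ iterations. The proof is long because of three difficulties.
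\begin{enumerate}
\item \textbf{Three variables move at once.} In \cite{source}, each has its own descent lemma (Lemmas~C.6--C.8). Combining these leaves initial gaps divided by the small penalty parameter, which are removed by a separate warm-start phase.
\item \textbf{Six noisy estimators are mixed over the network.} Their increments, local errors, averaged errors, and consensus errors take twenty-three further lemmas (Lemmas~C.9--C.31).
\item \textbf{The hyper-objective is implicit.} Its smoothness and the accuracy of the penalty gradient are imported from \cite{kwon,chen}, where the lower-level Hessian may be singular.
\end{enumerate}

This paper gives a simpler route through each difficulty. First, \textbf{one Taylor expansion of one potential controls all three variables}. With the simplest choice of learning rates, the potential is just
\begin{align}\label{eq:simple-potential}
\delta f(x,y)+g(x,y)+g(x,z)-2\min_{y'}g(x,y')\ ,
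\end{align}
where $f$ and $g$ are the two losses and $\delta$ is the penalty parameter. The resulting inequality holds on every sample path, and it also shows that the algorithm performs its own warm start. Second, \textbf{only one kind of error enters this inequality}: the distance from a worker's search vector to the exact gradient at the average iterate. One linear recursion controls it, and the bilevel structure plays no role there. Third, \textbf{the smoothness of the hyper-objective is not needed}, and the accuracy of the penalty gradient follows from evaluating a gradient at the midpoint of two minimizers.

\section{Related Work}
\subsection{Decentralized Stochastic Bilevel Optimization}
Penalty methods for a PL lower level on a single machine are studied in \cite{shen,kwon,chen}. A decentralized penalty method for a strongly convex lower level is given in \cite{wangchen}, and \cite{sundsbo} develops another framework for nonconvex decentralized bilevel problems. We know of no proof of the theorem considered here other than the one in \cite{source}.

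Several of our ingredients come from this literature and from minimax optimization. Measuring the lower-level errors by function values is an idea of the proof in \cite{source}, and we keep it. Potentials that add a multiple of the inner gap to the primal function are standard for minimax problems \cite{yang,dream}. The closest instance is due to Zhang and Gao~\cite{zhanggao}, who treat normalized federated descent ascent under heavy-tailed noise by proving a descent lemma for each part of such a potential. The statements of our Lemmas~\ref{lem:value} and~\ref{lem:penalty} are known; see \cite[Lemma~A.5]{nouiehed} for the first, and \cite{kwon} and \cite[Lemma~4.3]{chen} for the second. The view of the penalty gradient as a finite difference appears in \cite{fd}. We have not seen the midpoint proof of Lemma~\ref{lem:penalty} elsewhere.

\subsection{Stochastic Optimization under Heavy-Tailed Noise}
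Normalization without clipping is analyzed in \cite{liuzhou,hubler,sun}. We use the standard inequality for a normalized step, which goes back at least to \cite{mehta}. Like \cite{liuzhou,hubler}, we use a martingale bound of von Bahr--Esseen type \cite{vbe}; we prove it by classical truncation. The estimator is STORM \cite{storm}, and we split its error in the usual way, as do \cite{sun,source}. Smoothness in a moment below two is used for this estimator in \cite{he}; see also \cite{fradin}. Normalized gradient tracking for single-level problems is analyzed in \cite{yu,wangluo}, and we follow these works in bounding consensus errors without squaring them.

\section{Problem Setup}
\subsection{Problem Definition}
Worker $k\in\{1,\dots,K\}$ holds the losses $f^{(k)}(x,y)=\EE[f^{(k)}(x,y;\xi)]$ and $g^{(k)}(x,y)=\EE[g^{(k)}(x,y;\zeta)]$ on $\RR^{d_1}\times\RR^{d_2}$. With $f=\avg f^{(k)}$ and $g=\avg g^{(k)}$, the goal is a stationary point of the hyper-objective
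\begin{align}
\Phi(x)=\inf\big\{f(x,y): y\in\arg\min g(x,\cdot)\big\}\ .
\end{align}

\subsection{Minimax Reformulation}
For $\tau\ge0$, let $h^{(k)}_\tau=\tau f^{(k)}+g^{(k)}$, $h_\tau=\tau f+g$, and $h^*_\tau(x)=\min_y h_\tau(x,y)$. We write $g^*=h_0^*$. The penalized objective with parameter $\delta>0$ is
\begin{align}
\Phi_\delta(x)=\min_y\max_z\frac{h_\delta(x,y)-g(x,z)}{\delta}=\frac{h^*_\delta(x)-g^*(x)}{\delta}\ .
\end{align}
Write $w=(x,y,z)$. Descent in $(x,y)$ and ascent in $z$ move against the three blocks
\begin{align}\label{eq:field}
F^{(k)}_x(w)=\nabla_1h^{(k)}_\delta(x,y)-\nabla_1g^{(k)}(x,z),\quad
F^{(k)}_y(w)=\nabla_2h^{(k)}_\delta(x,y),\quad
F^{(k)}_z(w)=\nabla_2g^{(k)}(x,z),
\end{align}
where $\nabla_i$ is the gradient in the $i$-th argument. For a block $b\in\{x,y,z\}$, let $F_b=\avg F_b^{(k)}$, and let $F_b^{(k)}(w;S)$ be Eq.~\eqref{eq:field} computed from stochastic gradients averaged over a batch $S$ of pairs $(\xi,\zeta)$.

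\subsection{Assumptions}\label{sec:assumptions}
\begin{assumption}\label{as:smooth}
There are $\ell\ge\mu>0$, $C_f>0$, $\delta_0\in(0,1]$, and $r\in[1,2]$ such that:
\begin{enumerate}
\item $\EE\|\nabla f^{(k)}(u;\xi)-\nabla f^{(k)}(u';\xi)\|^r\le\ell^r\|u-u'\|^r$ for all $k,u,u'$, and likewise for $g^{(k)}$.
\item $\|\nabla_2f\|\le C_f$, the Hessian $\nabla^2g$ is $\ell$-Lipschitz, and $\inf\Phi>-\infty$.
\item For all $\tau\in[0,\delta_0]$ and all $x$, the function $h_\tau(x,\cdot)$ attains its minimum and is $\mu$-PL, i.e., $\|\nabla_2h_\tau(x,y)\|^2\ge2\mu\,(h_\tau(x,y)-h^*_\tau(x))$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Heavy-tailed noise]\label{as:noise}
Samples are drawn independently, and stochastic gradients are unbiased. For some $s\in(1,2]$ and $\sigma>0$, we have $\EE\|\nabla f^{(k)}(u;\xi)-\nabla f^{(k)}(u)\|^s\le\sigma^s$ for all $k,u$, and likewise for $g^{(k)}$.
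\end{assumption}

\begin{assumption}\label{as:graph}
The mixing matrix $E=[e_{kj}]$ is symmetric and doubly stochastic, and $\lambda=\|E-\frac1K\mathbf{1}\mathbf{1}^T\|_2<1$.
\end{assumption}

These conditions are implied by the ones used in \cite{source}. There, independence and $\inf\Phi>-\infty$ are implicit, and the PL condition is the one of \cite[Assumption~4.1]{chen}. \textbf{The exponent $r$ requires a comment.} Assumption~3.1 of \cite{source} is printed with $r=1$, but the proofs of Lemmas~C.16 and~C.22 apply it with $r=2$. Appendix~\ref{app:example} shows that the claimed bound fails for $r=1$. We therefore take $r=2$ to be the intended hypothesis, and prove the theorem for every $r\in[s,2]$.

\textbf{Notations.} We set $\kappa=\ell/\mu\ge1$ and $\rho=1-\lambda$. A bar denotes the average over workers. By Jensen's inequality, $\nabla f^{(k)}$ and $\nabla g^{(k)}$ are $\ell$-Lipschitz, so $\nabla h_\tau$ is Lipschitz with constant $(1+\tau)\ell\le2\ell$.

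\section{Decentralized Normalized Stochastic Gradient Descent Ascent with Variance Reduction}
\subsection{Algorithm Design}
Algorithm~\ref{alg} restates the method of \cite{source}. That paper keeps one estimator for each of the six partial gradients in Eq.~\eqref{eq:field} and then combines them. The recursion is linear and its coefficient is the same within a block, so we may combine first. The combined estimators and trackers of \cite{source} equal ours divided by $\delta$. This factor cancels in the normalization, so the iterates are identical.

\begin{algorithm}[h]
\caption{D-NSVRGDA \cite{source}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta\in(0,\delta_0]$; $\eta_b>0$ and $\gamma_b\in(0,1]$ for $b\in\{x,y,z\}$; $w_0^{(k)}=w_0=(x_0,y_0,z_0)$.\\
Conventions: $m^{(k)}_{b,-1}=p^{(k)}_{b,-1}=0$ and $0/\|0\|=0$.
\FOR{$t=0,\dots,T-1$, on each worker $k$}
\STATE Draw a batch $S_t^{(k)}$, of size $B_0$ if $t=0$ and of size $B$ otherwise. Then, for each $b\in\{x,y,z\}$:
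\STATE $m^{(k)}_{b,t}=F_b^{(k)}(w_t^{(k)};S_t^{(k)})+\mathbb{I}_{t>0}\,(1-\gamma_b)\big(m^{(k)}_{b,t-1}-F_b^{(k)}(w_{t-1}^{(k)};S_t^{(k)})\big)$,
\STATE $p^{(k)}_{b,t}=\sum_je_{kj}\big(p^{(j)}_{b,t-1}+m^{(j)}_{b,t}-m^{(j)}_{b,t-1}\big)$,
\STATE $b^{(k)}_{t+1}=\sum_je_{kj}\big(b^{(j)}_t-\eta_b\,p^{(j)}_{b,t}/\|p^{(j)}_{b,t}\|\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate}
\begin{theorem}\label{thm}
Given Assumptions~\ref{as:smooth}--\ref{as:graph} with $r\in[s,2]$ and any initial point $w_0$, let $\theta=\big(\epsilon^2/(\kappa^4\ell\sigma)\big)^{\frac{s}{s-1}}$ and set
\begin{gather}
\gamma_x,\gamma_y,\gamma_z=\Theta(\rho^{8/5}K\theta),\qquad
\eta_x=\Theta(\rho^{9/5}K\theta),\qquad
5\kappa\eta_x\le\eta_y,\eta_z\le O(\kappa\rho^{1/5}K\theta),\notag\\
\delta=\Theta\Big(\frac{\epsilon}{\kappa^3\ell}\Big),\qquad
B_0=\Theta\Big(\Big(\frac{\kappa\sigma}{\delta}\Big)^{\frac{s}{s-1}}\Big),\qquad
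B=O(1),\qquad
T=\Theta\Big(\frac{1}{\rho^2K\theta^{5/4}}\Big).\label{eq:parameters}
\end{gather}
Then, for all sufficiently small $\epsilon>0$, Algorithm~\ref{alg} satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla\Phi(\bar x_t)\|\le C\epsilon\ ,
\end{align}
where $C$ does not depend on $\epsilon$ or $K$. If $r=2$ and $\eta_y,\eta_z=O(\kappa\eta_x)$, then $C$ does not depend on $\lambda$ either.
\end{theorem}

Theorem~\ref{thm} compares with \cite[Theorem~4.1]{source} as follows.
\begin{enumerate}
\item Eq.~\eqref{eq:parameters} is the parameter setting of \cite{source}, written in terms of $\theta$. In particular,
\[
T=\Theta\Bigg(\frac{(\kappa^4\ell\sigma)^{\frac{5s}{4(s-1)}}}{(1-\lambda)^2K\,\epsilon^{\frac{5s}{2(s-1)}}}\Bigg),
\]
so the linear speedup and the dependence on $\lambda$, $\kappa$, $\ell$, and $\sigma$ are unchanged. As in \cite{source}, $\epsilon$ is taken small enough for higher-order terms to be absorbed.
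\item The statement in \cite{source} has $\eta_y,\eta_z=O(\kappa\rho^{1/5}K\theta)$, while its proof substitutes $\eta_y,\eta_z=O(\kappa\eta_x)$. Both orders are covered.
\item The proof in \cite{source} ends by requiring $y_0$ and $z_0$ to solve their subproblems to accuracy $\delta$. Here they are arbitrary.
\end{enumerate}

\subsection{Proof Sketch}
Let $V$ be the function in Eq.~\eqref{eq:simple-potential}. Its gradients in $y$ and $z$ are exactly $F_y$ and $F_z$. By the PL condition, $F_x$ is within $2\kappa N$ of both $\nabla_xV$ and $\delta\nabla\Phi_\delta$, where $N=\|F_y\|+\|F_z\|$. If $y$ and $z$ move $5\kappa$ times faster than $x$, their progress pays for both discrepancies. Thus one step decreases $V$ by $\eta_x(\delta\|\nabla\Phi_\delta\|+N)$, up to the tracking error and a second-order term. The term $N$ brings $V$ down to $O(\delta)$, plus these errors, before $x$ leaves a fixed ball. After that we telescope (Lemma~\ref{lem:descent}). The tracking error is bounded in Lemma~\ref{lem:error}, whose only input from the dynamics is that normalized steps are short. Appendix~\ref{app:proof} contains the complete proof.

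\section{Conclusion}
The convergence rate of D-NSVRGDA follows from one pathwise descent inequality and one estimate for a tracked STORM estimator. This proof keeps the parameter dependence of \cite{source}, applies to every initial point, and needs smoothness of the stochastic gradients only in the moment in which their noise is bounded.

\newpage
\appendix
\section{Main Proof}\label{app:proof}
Appendix~\ref{app:support} proves three known facts, versions of which \cite{source} quotes from the literature. The analysis of the algorithm consists of Lemma~\ref{lem:descent} in Appendix~\ref{app:descent} and Lemma~\ref{lem:error} in Appendix~\ref{app:error}. Appendix~\ref{app:final} substitutes the parameters. Assumptions~\ref{as:smooth}--\ref{as:graph} are in force throughout.

\subsection{Supporting Terminologies and Lemmas}\label{app:support}
We define the total step length and the tracking errors by
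\begin{align}
\eta=\eta_x+\eta_y+\eta_z,\qquad
\err_{b,t}=\avg\|p^{(k)}_{b,t}-F_b(\bar w_t)\|,\qquad
\err_t=\err_{x,t}+\err_{y,t}+\err_{z,t}\ .
\end{align}
The one result we quote is the error bound \cite[Theorem~2 and Appendix~A]{karimi}. If $\phi$ has a Lipschitz gradient, attains its minimum, and is $\mu$-PL, then
\begin{align}\label{eq:eb}
\operatorname{dist}(y,\arg\min\phi)\le\|\nabla\phi(y)\|/\mu\qquad\text{for all }y\ .
\end{align}

\begin{lemma}\label{lem:value}
For $\tau\in[0,\delta_0]$, the function $h^*_\tau$ is continuously differentiable, and for all $x,x',y$,
\begin{align}
|h^*_\tau(x')-h^*_\tau(x)-\langle\nabla h^*_\tau(x),x'-x\rangle|&\le3\kappa\ell\,\|x'-x\|^2\ ,\label{eq:taylor}\\
\|\nabla_1h_\tau(x,y)-\nabla h^*_\tau(x)\|&\le(1+\tau)\kappa\,\|\nabla_2h_\tau(x,y)\|\ .\label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
Let $y^*$ be any minimizer of $h_\tau(x,\cdot)$. Then $\|\nabla_2h_\tau(x',y^*)\|\le2\ell\|x'-x\|$, so the PL condition gives $0\le h_\tau(x',y^*)-h^*_\tau(x')\le2\kappa\ell\|x'-x\|^2$. Also, $h_\tau(x',y^*)$ is within $\ell\|x'-x\|^2$ of $h^*_\tau(x)+\langle\nabla_1h_\tau(x,y^*),x'-x\rangle$. Hence $\nabla h^*_\tau(x)$ exists and equals $\nabla_1h_\tau(x,y^*)$, and Eq.~\eqref{eq:taylor} holds. Choosing $y^*$ nearest to $y$ and using Eq.~\eqref{eq:eb} gives Eq.~\eqref{eq:compare}. Finally, Eq.~\eqref{eq:compare} at $(x',y^*)$ shows that $\nabla h^*_\tau(x')\to\nabla h^*_\tau(x)$ as $x'\to x$.
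\end{proof}

\begin{lemma}\label{lem:penalty}
Let $H=\frac{\ell}{2}(1+C_f/\mu)^2$. The function $\Phi$ is continuously differentiable, and for $\delta\in(0,\delta_0]$,
\begin{align}
\Phi-\delta C_f^2/\mu\le\Phi_\delta\le\Phi\ ,\qquad\|\nabla\Phi-\nabla\Phi_\delta\|\le3\kappa H\delta\ .
\end{align}
\end{lemma}
\begin{proof}
Fix $x$. Evaluating $h_\delta(x,\cdot)$ at the minimizers of $g(x,\cdot)$ gives $\Phi_\delta(x)\le\Phi(x)$. A minimizer $y$ of $h_\delta(x,\cdot)$ has $\|\nabla_2g(x,y)\|\le\delta C_f$, so by Eq.~\eqref{eq:eb} it is within $\delta C_f/\mu$ of a minimizer of $g(x,\cdot)$. Thus $\Phi_\delta(x)\ge f(x,y)\ge\Phi(x)-\delta C_f^2/\mu$.

Now let $0<\tau\le\delta_0/2$, and let $y'$ minimize $g(x,\cdot)$. Since $\|\nabla_2h_{2\tau}(x,y')\|\le2\tau C_f$, some minimizer $y''$ of $h_{2\tau}(x,\cdot)$ has $d:=\frac12\|y''-y'\|\le\tau C_f/\mu$. At the midpoint $y=\frac12(y'+y'')$, the full gradients satisfy
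\begin{align*}
&\nabla h_\tau(x,y)-\tfrac12\big(\nabla g(x,y')+\nabla h_{2\tau}(x,y'')\big)\\
&\qquad=\tau\big(\nabla f(x,y)-\nabla f(x,y'')\big)+\Big(\nabla g(x,y)-\tfrac12\big(\nabla g(x,y')+\nabla g(x,y'')\big)\Big)\ .
\end{align*}
As $\nabla f$ and $\nabla^2g$ are $\ell$-Lipschitz, the right side has norm at most $\tau\ell d+\ell d^2/2\le H\tau^2$. By Lemma~\ref{lem:value}, the two components of the left side are $\nabla_1h_\tau(x,y)-\frac12(\nabla g^*(x)+\nabla h^*_{2\tau}(x))$ and $\nabla_2h_\tau(x,y)$. Each has norm at most $H\tau^2$, so Eq.~\eqref{eq:compare} gives
\[
\tau\|\nabla\Phi_\tau(x)-\nabla\Phi_{2\tau}(x)\|
=\big\|\nabla h^*_\tau(x)-\tfrac12\big(\nabla g^*(x)+\nabla h^*_{2\tau}(x)\big)\big\|
\le(1+2\kappa)H\tau^2\le3\kappa H\tau^2\ .
\]
Divide by $\tau$ and sum over $\tau=\delta/2,\delta/4,\dots$. The continuous maps $\nabla\Phi_{\delta/2^n}$ converge uniformly to a limit within $3\kappa H\delta$ of $\nabla\Phi_\delta$. Since $\Phi_{\delta/2^n}\to\Phi$, this limit is $\nabla\Phi$.
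\end{proof}

\begin{lemma}\label{lem:martingale}
If $X_1,\dots,X_n$ are martingale differences in a Euclidean space and $\alpha\in[1,2]$, then
$\EE\|\sum_iX_i\|\le3\big(\sum_i\EE\|X_i\|^\alpha\big)^{1/\alpha}$.
\end{lemma}
\begin{proof}
By scaling, assume $\sum_i\EE\|X_i\|^\alpha=1$. Let $X_i'=X_i\mathbb{I}_{\|X_i\|\le1}$ and $X_i''=X_i-X_i'$. Centering both at their conditional means does not change their sum, and the centered $X_i'$ are orthogonal. Hence
$\EE\|\sum_iX_i\|\le(\sum_i\EE\|X'_i\|^2)^{1/2}+2\sum_i\EE\|X_i''\|\le3$, because $\|X_i'\|^2$ and $\|X_i''\|$ are at most $\|X_i\|^\alpha$.
\end{proof}

\subsection{Characterizing the Descent of One Potential}\label{app:descent}
Let $\mathcal{X}$ be the closed ball around $x_0$ of radius $R=1+(C_f+\|\nabla_2g(x_0,y_0)\|+\|\nabla_2g(x_0,z_0)\|)/\mu$, and set
\begin{align}
\Phi^+=\max_{\mathcal{X}}\Phi\ ,\qquad
\Delta=\Phi^+-\inf\Phi+C_f^2/\mu+R\max_{\mathcal{X}}\|\nabla\Phi\|\ .
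\end{align}
By Lemma~\ref{lem:penalty}, $\Delta$ is finite. It does not depend on the network or on the parameters in Eq.~\eqref{eq:parameters}.

\begin{lemma}\label{lem:descent}
Given $\eta_x\le1$ and $\eta_y,\eta_z\ge5\kappa\eta_x$, every sample path satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(\bar x_t)\|\le3\kappa H\delta+\frac{\Delta}{\eta_xT}+\frac{10\kappa}{\delta T}\sum_{t=0}^{T-1}(\err_t+\ell\eta)\ .
\end{align}
\end{lemma}
\begin{proof}
With the weights $c_y=5\kappa\eta_x/\eta_y\le1$ and $c_z=5\kappa\eta_x/\eta_z\le1$, define
\[
V(w)=\delta\Phi_\delta(x)+c_y\big(h_\delta(x,y)-h^*_\delta(x)\big)+c_z\big(g(x,z)-g^*(x)\big)\ .
\]
For $c_y=c_z=1$ this is Eq.~\eqref{eq:simple-potential}. We have $\nabla_yV=c_yF_y$ and $\nabla_zV=c_zF_z$. Put $A_y=\nabla_1h_\delta(x,y)-\nabla h^*_\delta(x)$ and $A_z=\nabla_1g(x,z)-\nabla g^*(x)$, so that
\[
F_x-\delta\nabla\Phi_\delta=A_y-A_z\ ,\qquad\nabla_xV-F_x=(c_y-1)A_y+(c_z+1)A_z\ .
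\]
Eq.~\eqref{eq:compare} gives $\|A_y\|\le2\kappa\|F_y\|$ and $\|A_z\|\le\kappa\|F_z\|$. With $N=\|F_y\|+\|F_z\|$, and using the PL condition for the last inequality, we get
\begin{align}\label{eq:three}
\|F_x-\delta\nabla\Phi_\delta\|\le2\kappa N\ ,\qquad
\|\nabla_xV-F_x\|\le2\kappa N\ ,\qquad
0\le V-\delta\Phi_\delta\le\frac{N^2}{2\mu}\ .
\end{align}

\textbf{First step: one iteration.} Mixing preserves averages, so block $b$ of $\bar w_t$ moves by $-\eta_bv_b$, where $v_b=\avg p^{(k)}_{b,t}/\|p^{(k)}_{b,t}\|$ has norm at most one. Any two vectors satisfy $\langle a,p/\|p\|\rangle\ge\|p\|-\|a-p\|\ge\|a\|-2\|a-p\|$. Hence $\langle F_b,v_b\rangle\ge\|F_b\|-2\err_{b,t}$, where all functions are evaluated at $\bar w_t$. By Eq.~\eqref{eq:three},
\begin{align*}
\langle\nabla V,\bar w_t-\bar w_{t+1}\rangle/\eta_x
&=\langle\nabla_xV,v_x\rangle+5\kappa\langle F_y,v_y\rangle+5\kappa\langle F_z,v_z\rangle\\
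&\ge\|F_x\|-2\kappa N+5\kappa N-10\kappa\err_t
\ \ge\ \delta\|\nabla\Phi_\delta\|+N-10\kappa\err_t\ .
\end{align*}
Since $V=c_yh_\delta(x,y)+c_zg(x,z)+(1-c_y)h^*_\delta(x)-(1+c_z)g^*(x)$, smoothness and Eq.~\eqref{eq:taylor} bound the Taylor remainder of $V$ along this step by
\[
c_y\ell(\eta_x^2+\eta_y^2)+c_z\ell(\eta_x^2+\eta_z^2)+9\kappa\ell\eta_x^2
\le\kappa\ell\eta_x(11\eta_x+5\eta_y+5\eta_z)\le10\kappa\ell\eta_x\eta\ .
\]
Therefore the sequence $Z_t=V(\bar w_t)-\delta\Phi^+-10\kappa\eta_x\sum_{j<t}(\err_j+\ell\eta)$ satisfies, with $N_t=N(\bar w_t)$,
\begin{align}\label{eq:descent}
Z_{t+1}\le Z_t-\eta_x\big(\delta\|\nabla\Phi_\delta(\bar x_t)\|+N_t\big)\ .
\end{align}

\textbf{Second step: $Z_{t_0}\le0$ for $t_0=\lfloor R/\eta_x\rfloor$.} For $t\le t_0$ we have $\bar x_t\in\mathcal{X}$. Thus the indices $t<t_0$ contribute at most $R\max_{\mathcal{X}}\|\nabla\Phi\|/\eta_x$ to $\sum_t\|\nabla\Phi(\bar x_t)\|$, and we may assume $T>t_0$. For $t\le t_0$ we also have $\Phi_\delta(\bar x_t)\le\Phi^+$, so $Z_t\le N_t^2/(2\mu)$ by Eq.~\eqref{eq:three}. Suppose $Z_{t_0}>0$. By Eq.~\eqref{eq:descent}, every earlier $Z_t$ is then positive, and
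\[
\sqrt{Z_t}-\sqrt{Z_{t+1}}\ge\frac{Z_t-Z_{t+1}}{2\sqrt{Z_t}}\ge\frac{\eta_xN_t}{2\sqrt{Z_t}}\ge\eta_x\sqrt{\mu/2}\qquad(t<t_0)\ .
\]
Summing gives $\sqrt{Z_{t_0}}\le\sqrt{\mu/2}\,(N_0/\mu-\eta_xt_0)$. This is a contradiction, since $N_0/\mu\le R-1\le\eta_xt_0$.

\textbf{Third step: telescoping.} Sum Eq.~\eqref{eq:descent} from $t_0$ to $T-1$, and use $V\ge\delta\Phi_\delta\ge\delta(\inf\Phi-\delta C_f^2/\mu)$:
\[
\eta_x\delta\sum_{t=t_0}^{T-1}\|\nabla\Phi_\delta(\bar x_t)\|\le-Z_T
\le\delta\big(\Phi^+-\inf\Phi+C_f^2/\mu\big)+10\kappa\eta_x\sum_{t=0}^{T-1}(\err_t+\ell\eta)\ .
\]
Divide by $\eta_x\delta T$, replace $\nabla\Phi_\delta$ by $\nabla\Phi$ using Lemma~\ref{lem:penalty}, and add the indices $t<t_0$.
\end{proof}

Under the warm start of \cite{source}, $V(w_0)\le\delta(\Phi(x_0)+2)$. In that case one can skip the second step and sum Eq.~\eqref{eq:descent} from $t=0$, which replaces $\Delta$ by $\Phi(x_0)-\inf\Phi+2+\delta C_f^2/\mu$.

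\subsection{Bounding the Tracking Error}\label{app:error}
Let $G_0$ be an upper bound on $\avg\|F_b^{(k)}(w_0)\|$ for all blocks $b$ and all $\delta\le1$.

\begin{lemma}\label{lem:error}
Given a block $b$, let $\gamma=\gamma_b$ and $\beta=\ell\eta/(\rho\gamma)$. For every $t\ge0$,
\begin{align}
\EE\,\err_{b,t}\le9\sigma\Big(\frac{\gamma}{K}\Big)^{1-\frac1s}+36\beta\Big(\frac{\gamma}{K}\Big)^{1-\frac1r}+\frac{9\sigma(1-\gamma)^t}{(KB_0)^{1-\frac1s}}
+\sqrt K\Big(\lambda^t(G_0+3\sigma)+\frac{\gamma(6\sigma+33\beta)}{\rho}\Big).
\end{align}
\end{lemma}
\begin{proof}
We drop the index $b$. Each block in Eq.~\eqref{eq:field} consists of at most three partial gradients of $f^{(k)}$ and $g^{(k)}$, with coefficients in $[-1,1]$. By Minkowski's inequality, for any batch size,
\begin{align}\label{eq:oracle}
\EE\|F^{(k)}(w;S)-F^{(k)}(w)\|^s\le(3\sigma)^s,\qquad
\EE\|F^{(k)}(w;S)-F^{(k)}(w';S)\|^r\le(3\ell\|w-w'\|)^r,
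\end{align}
and $F^{(k)}$ is $3\ell$-Lipschitz.

\textbf{First step: the iterates.} For a matrix $U$ with columns $u^{(1)},\dots,u^{(K)}$, let $|U|=\|U\|_F/\sqrt K$, and let $U^\perp$ have columns $u^{(k)}-\bar u$. Then
\[
|(UE)^\perp|\le\lambda|U^\perp|\le\lambda|U|\ ,\qquad\avg\|u^{(k)}\|\le|U|\le\sqrt K\cdot\avg\|u^{(k)}\|\ .
\]
Let $W_t$, $M_t$, and $P_t$ have columns $w_t^{(k)}$, $m_t^{(k)}$, and $p_t^{(k)}$. We have $W_{t+1}=(W_t-D_t)E$ with $|D_t|\le\eta$, so $|W_{t+1}^\perp|\le\lambda(|W_t^\perp|+\eta)$. Since $W_0^\perp=0$, on every sample path
\begin{align}\label{eq:iterates}
|W_t^\perp|\le\lambda\eta/\rho\ ,\qquad
|W_{t+1}-W_t|=|W_t^\perp(E-I)-D_tE|\le2\lambda\eta/\rho+\eta\le2\eta/\rho\ .
\end{align}

\textbf{Second step: the estimators.} Let $a_t^{(k)}=m_t^{(k)}-F^{(k)}(w_t^{(k)})$ and $n_t^{(k)}(w)=F^{(k)}(w;S_t^{(k)})-F^{(k)}(w)$. For $t\ge1$,
\begin{align}\label{eq:recursion}
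a_t^{(k)}=(1-\gamma)a_{t-1}^{(k)}+\underbrace{\gamma\,n_t^{(k)}(w_{t-1}^{(k)})}_{I_t^{(k)}}+\underbrace{n_t^{(k)}(w_t^{(k)})-n_t^{(k)}(w_{t-1}^{(k)})}_{J_t^{(k)}}\ .
\end{align}
The samples drawn before iteration $t$ determine $W_{t-1}$ and $W_t$. Hence $(I_t^{(k)})$ and $(J_t^{(k)})$ are martingale differences in the lexicographic order of $(t,k)$. By Eqs.~\eqref{eq:oracle} and~\eqref{eq:iterates}, and because $r\le2$,
\begin{align}\label{eq:innovations}
\avg\EE\|I_t^{(k)}\|^s\le(3\gamma\sigma)^s\ ,\qquad
\avg\EE\|J_t^{(k)}\|^r\le\EE\big(6\ell|W_t-W_{t-1}|\big)^r\le(12\gamma\beta)^r\ .
\end{align}
Unroll Eq.~\eqref{eq:recursion} to get $\bar a_t=(1-\gamma)^t\bar a_0+\frac1K\sum_{j=1}^t\sum_{k}(1-\gamma)^{t-j}(I_j^{(k)}+J_j^{(k)})$, where $\bar a_0$ is an average of $KB_0$ independent centered vectors. Apply Lemma~\ref{lem:martingale} to these three parts with $\alpha=s,s,r$, respectively. As $\sum_{i\ge0}(1-\gamma)^{\alpha i}\le1/\gamma$, we obtain
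\begin{align}\label{eq:mean}
\EE\|\bar a_t\|\le\frac{9\sigma(1-\gamma)^t}{(KB_0)^{1-1/s}}+9\sigma(\gamma/K)^{1-1/s}+36\beta(\gamma/K)^{1-1/r}\ .
\end{align}

\textbf{Third step: the trackers.} Here the triangle inequality suffices. Let $Q=3\sigma+12\beta$. Eq.~\eqref{eq:innovations} gives $\avg\EE\|I_t^{(k)}+J_t^{(k)}\|\le\gamma Q$. Induction on Eq.~\eqref{eq:recursion} then gives $\avg\EE\|a_t^{(k)}\|\le Q$, and hence $\avg\EE\|a_t^{(k)}-a_{t-1}^{(k)}\|\le2\gamma Q$. Adding the increments of $F^{(k)}(w_t^{(k)})$, we get
\[
\EE|M_t-M_{t-1}|\le\sqrt K(2\gamma Q+6\gamma\beta)\quad(t\ge1)\ ,\qquad\EE|M_0|\le\sqrt K(G_0+3\sigma)\ .
\]
The update $P_t=(P_{t-1}+M_t-M_{t-1})E$ with $P_{-1}=M_{-1}=0$ implies $\bar p_t=\bar m_t$ and
\begin{align}\label{eq:tracker}
\EE|P_t^\perp|\le\sum_{j=0}^t\lambda^{t-j}\,\EE|M_j-M_{j-1}|\le\sqrt K\Big(\lambda^t(G_0+3\sigma)+\frac{\gamma(6\sigma+30\beta)}{\rho}\Big)\ .
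\end{align}
Since $\bar p_t=\bar m_t$, we have $\err_{b,t}\le|P_t^\perp|+\|\bar a_t\|+3\ell|W_t^\perp|$. The last term is at most $3\gamma\beta$ by Eq.~\eqref{eq:iterates}, so Eqs.~\eqref{eq:mean} and~\eqref{eq:tracker} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:final}
\begin{proof}
Take $\epsilon$ small enough that $\delta\le\delta_0$ and $\theta,\eta_x,\gamma_x,\gamma_y,\gamma_z\le1$. Insert Lemma~\ref{lem:error} into Lemma~\ref{lem:descent} and sum the geometric series in $t$. Up to a numerical factor, $\frac1T\sum_{t<T}\EE\|\nabla\Phi(\bar x_t)\|$ is at most the maximum over $\gamma\in\{\gamma_x,\gamma_y,\gamma_z\}$ of
\begin{align}
&\underbrace{\kappa H\delta}_{T_1}+\underbrace{\frac{\Delta}{\eta_xT}}_{T_2}
+\underbrace{\frac{\kappa\sigma}{\delta}\Big(\frac\gamma K\Big)^{1-\frac1s}}_{T_3}
+\underbrace{\frac{\kappa\ell\eta}{\delta\rho\gamma}\Big(\frac\gamma K\Big)^{1-\frac1r}}_{T_4}\notag\\
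&\qquad+\underbrace{\frac{\kappa\sigma}{\delta\gamma T(KB_0)^{1-\frac1s}}}_{T_5}
+\underbrace{\frac{\kappa\sqrt K}{\delta\rho}\Big(\gamma\sigma+\frac{\ell\eta}{\rho}+\frac{G_0+\sigma}{T}\Big)}_{T_6}\ .\label{eq:master}
\end{align}
The definition of $\theta$ gives $\frac{\kappa\sigma}{\delta}\theta^{1-1/s}=\Theta(\epsilon)$. Since $s\le2$, it also gives $\theta^{1/4}\le\epsilon/(\kappa^2\sqrt{\ell\sigma})$. Let $\chi=\eta/(\kappa\eta_x)=O(\rho^{-8/5})$. Substituting Eq.~\eqref{eq:parameters},
\begin{gather*}
T_1=O\big((1+C_f/\ell)^2\epsilon\big),\qquad
T_2=O\big(\Delta\rho^{1/5}\theta^{1/4}\big),\qquad
T_3=O(\epsilon),\\
T_4=O\Big(\frac{\kappa\ell}{\sigma}\,\chi\,\rho^{\frac45-\frac{8}{5r}}\,\theta^{\frac1s-\frac1r}\,\epsilon\Big),\qquad
T_5=O\Big(\frac{1}{\gamma T}\Big)=O\big(\rho^{2/5}\theta^{1/4}\big),
\end{gather*}
where only the constants of Eq.~\eqref{eq:parameters} are hidden. As $r\ge s$, we have $\theta^{1/s-1/r}\le1$. For a fixed problem and network, $T_6=O(\theta/\delta)=O(\epsilon^3)$, so $T_6\le\epsilon$ for small $\epsilon$. The theorem follows with
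\[
C=O\Big((1+C_f/\ell)^2+\frac{1+\Delta}{\kappa^2\sqrt{\ell\sigma}}+\frac{\kappa\ell}{\sigma}\,\chi\,\rho^{\frac45-\frac{8}{5r}}\Big)\ .
\]
If $r=2$ and $\eta_y,\eta_z=O(\kappa\eta_x)$, then $\chi=O(1)$ and the exponent of $\rho$ is zero.
\end{proof}

\section{The First-Moment Smoothness Condition}\label{app:example}
This appendix justifies the reading of the smoothness assumption in Section~\ref{sec:assumptions}. It is not used in the proof of Theorem~\ref{thm}. With $r=1$, no bound $C\epsilon$ holds uniformly over the instances that the assumptions allow, even with a warm start.

\begin{proposition}
Let $s=2$ and $K=1$. Take any parameters of the orders in Eq.~\eqref{eq:parameters}, namely $\eta_b,\gamma_b=\Theta(\epsilon^4)$, $\delta=\Theta(\epsilon)$, $B_0=\Theta(\epsilon^{-2})$, $B=O(1)$, and $T=\Theta(\epsilon^{-5})$. Let $f(x,y)=\sqrt{1+x^2}$ and $g(x,y)=\frac12\|y\|^2$ on $\RR\times\RR^2$. For each small $\epsilon$, there are an initial point of norm $O(\epsilon^4)$ and a stochastic oracle such that
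\[
\frac1T\sum_{t=0}^{T-1}\EE|\Phi'(x_t)|=\Omega\big(\epsilon\log(1/\epsilon)\big)\ .
\]
The oracle is unbiased and has bounded variance, and its gradients and Hessians are Lipschitz in first moment, all with constants independent of $\epsilon$.
\end{proposition}
\begin{proof}
Here $\Phi(x)=\sqrt{1+x^2}$, and every $h_\tau(x,\cdot)$ is $1$-PL. Let $f$ be noiseless. Set $\omega=(BT)^{1/4}$ and
\[
g(x,y;\zeta)=\tfrac12\|y\|^2+\zeta\,\omega\sin(\omega x)\sin(\omega y_{[1]})\ ,
\]
where $y_{[1]}$ is the first coordinate of $y$, and $\zeta=\pm1$ with probability $\omega^{-4}/2$ each and $\zeta=0$ otherwise. The $j$-th derivatives of the coefficient of $\zeta$ are $O(\omega^{j+1})$, and $\EE|\zeta|=\EE\zeta^2=\omega^{-4}$. Taking $j=1,2,3$ gives the claims about the oracle.

Start from $x_0=\eta_x/2$, $y_0=(\eta_y/2,0)$, and $z_0=(0,\eta_z/2)$. Consider the event that exactly one sample of the run is nonzero, and that it is drawn at an iteration $t_*\in[1,T/2]$. Its probability is $B\lfloor T/2\rfloor\,\omega^{-4}(1-\omega^{-4})^{B_0+B(T-1)-1}$, which tends to $1/(2e)$. On this event the estimators are exact before $t_*$, so $w_t=(-1)^tw_0$ for $t\le t_*$. By Eq.~\eqref{eq:recursion}, the error of the $x$-estimator satisfies
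\[
|a_{t_*}|=\frac{2-\gamma_x}{B}\,\omega^2\cos\frac{\omega\eta_x}{2}\,\sin\frac{\omega\eta_y}{2}=\Theta(\epsilon^{1/4})\ ,\qquad a_{t_*+j}=(1-\gamma_x)^ja_{t_*}\ .
\]
Since $|F_x|<\delta=\Theta(\epsilon)$ everywhere, $p_{x,t}=F_x(w_t)+a_t$ keeps one sign for the next $n=\Theta(\epsilon^{-4}\log(1/\epsilon))\le T/2$ iterations. During them, $x_t$ moves monotonically in steps of length $\eta_x$. Only $O(\epsilon^{-4})$ of these iterates lie in $[-1,1]$, and the others have $|\Phi'(x_t)|\ge1/\sqrt2$. On this event the average is therefore $\Omega(n/T)=\Omega(\epsilon\log(1/\epsilon))$.
\end{proof}

A guarantee with smaller learning rates remains true for $r=1$, since Eq.~\eqref{eq:master} holds for all $r\in[1,2]$. Multiply the three learning rates in Eq.~\eqref{eq:parameters} by $\epsilon^2$, and take $T=\Theta(1/(\epsilon\eta_x))$, which is of order $\epsilon^{-(5s-3)/(s-1)}$. Then every term of Eq.~\eqref{eq:master} is $O(\epsilon)$.

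\end{document}
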